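# Best Arm Identification with Known Distributions at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of rounds needed to find the best arm of a stochastic bandit with error probability $\delta$, when the budget is fixed in advance and the reward distributions are known up to a permutation. In this model, Audibert, Bubeck and Munos proved a lower bound of order $H_2\log(1/\delta)$ as $\delta\to0$. We prove that, on every Bernoulli problem with variances bounded away from zero and for every $\delta\le 1/4$, the budget must be at least of order

$$H_2\log\frac1\delta\;+\;\sum_{i=2}^K\frac{\min\{\log i,\ \log(1/\delta)\}}{\Delta_i^2}\;+\;H_1(1+\mathrm{Ent}).$$

Here $\Delta_i$ is the gap of the $i$-th best arm, $H_1$ and $H_2$ are the usual measures of hardness, and $\mathrm{Ent}$ is the gap entropy. The middle term is new, and it can exceed the earlier lower bounds for this model by a factor of order $\log K$. A backtracking algorithm attains our bound for every $\delta$ when distinct gaps differ by a factor of at least two, and on every problem when $\log(1/\delta)\le H_1/H_2$. Consequently, no lower bound that is stable under constant-factor changes of the gaps can have a larger order.

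## 1 Introduction

In a stochastic bandit game, a forecaster repeatedly chooses one of $K$ arms and observes a reward drawn from the distribution of that arm. In the fixed-budget version of best arm identification, the game lasts $n$ rounds, after which the forecaster must name the arm with the largest mean. Audibert et al. (2010) described the difficulty of this task by two quantities satisfying $H_2\le H_1\le\log(2K)H_2$. Their Successive Rejects algorithm has an error exponent of order at least $n/(H_2\log K)$. Their lower bound (Theorem 4 in their paper) concerns Bernoulli rewards with parameters in $[p,1-p]$. It states that any forecaster, even an *oracle* that knows the distributions up to a permutation, errs on some permutation with probability at least

$$\exp\left(-\frac{(5+o(1))\,n}{p(1-p)H_2}\right).\tag{1}$$

They asked whether the logarithmic gap between the two results can be closed.

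Most later lower bounds concern forecasters with less information. Kaufmann et al. (2016) obtained $H_1$ in place of $H_2$, and Carpentier and Locatelli (2016) obtained $H_1\log K$, over families of problems whose sets of means differ. The cost of adapting to unknown means was studied further by Komiyama et al. (2022), Degenne (2023) and Goldberger (2026). These results do not constrain the oracle, so they do not measure the hardness of one given set of distributions.

Two lines of work are closer to ours. Simchowitz et al. (2017) proved that the oracle needs of order $H_1+\Delta_2^{-2}\log(1/\delta)$ pulls in expectation; see also Chen et al. (2017). They also showed that this is tight, up to doubly logarithmic factors, when only the expected number of pulls is limited. Aronow et al. (2026), settling a conjecture of Chen and Li (2016), proved that the optimal expected number of pulls is of order $H_1(\log(1/\delta)+\mathrm{Ent})$ for algorithms that must be correct on all Gaussian problems.

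Between constant and vanishing $\delta$, this leaves the budget of the oracle undetermined. The explicit form of (1) contains a factor $K^{-2K}$, so it says nothing about error probabilities such as $1/K$. Yet this range is natural when many candidates are screened within a fixed number of trials.

We show that a different obstacle governs this range. The oracle knows how many good arms there are, so it can check that it has not discarded the best one by counting the good arms it has kept. However, an exact count of $m$ good arms requires examining each worse arm at confidence polynomial in $m$. For each worse arm, the oracle therefore pays either $\log(1/\delta)$ to discard it safely, or the logarithm of its rank to make the count reliable. We prove that this cost cannot be avoided, and we give an algorithm that pays it.

## 2 Problem setup

There are $K\ge2$ distributions $\nu_1,\dots,\nu_K$ on $[0,1]$, with means $\mu_1>\mu_2\ge\dots\ge\mu_K$. The forecaster knows this list, but not how it is assigned to the arms. At round $t=1,\dots,n$ it chooses an arm $I_t$, possibly at random, and observes an independent reward from it. It then recommends an arm $J_n$. We write $N(\delta)$ for the smallest $n$ such that some forecaster errs with probability at most $\delta$ under every assignment. Throughout,

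$$0<\delta\le 1/4,\qquad L=\log(1/\delta).$$

In the analysis, arms are named by their rank, so $[k]=\{1,\dots,k\}$ is the set of the $k$ best arms. Let $T_i(t)$ be the number of pulls of arm $i$ up to round $t$, and let $X_{i,1},X_{i,2},\dots$ be its rewards. Put $\Delta_i=\mu_1-\mu_i$ for $i\ge2$, $\Delta_1=\Delta_2$, and

$$H_1=\sum_{i=1}^K\Delta_i^{-2},\qquad H_2=\max_{i}\, i\,\Delta_i^{-2}.$$

The suboptimal arms with $2^{-r-1}<\Delta_i\le2^{-r}$ form *level* $r$. If $\pi_r$ is the share of level $r$ in $\sum_{i\ge2}\Delta_i^{-2}$, the gap entropy of Chen and Li (2016) is $\mathrm{Ent}=\sum_r\pi_r\log(1/\pi_r)$.

The new quantity is

$$S(L)=\sum_{i=2}^K\frac{\min\{\log i,L\}}{\Delta_i^2}=\int_0^LG(v)\,dv,\qquad\text{where}\quad G(v)=\sum_{i:\ \log i>v}\Delta_i^{-2}.$$

An index $k$ is a *break* if $k=1$, or $k=K$, or $\Delta_{k+1}\ge2\Delta_k$. Let $H_3$ be the maximum of $H_2$ and of the sums $\sum_{k<i\le k'}\Delta_i^{-2}$ over consecutive breaks $k<k'$. Then $H_2\le H_3\le H_1$. We call the problem *separated* if any two distinct gaps differ by a factor of at least two. In that case $H_3=H_2$.

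The letters $c,C$ denote positive constants whose values may change. They are numerical in upper bounds and depend only on $p$ in lower bounds. The symbol $\asymp$ means equality up to such constants.

**Outline.** Section 3 describes a selection procedure. Section 4 builds an algorithm from it, and Section 5 proves our main result, the lower bound. For Bernoulli parameters in $[p,1-p]$, the two results read

$$c\,\big[H_2L+S(L)+H_1(1+\mathrm{Ent})\big]\ \le\ N(\delta)\ \le\ C\,\big[H_3L+S(L)+H_1(1+\mathrm{Ent})\big].\tag{2}$$

Auxiliary proofs are in Section 6, and Section 7 lists what remains open.

**Example.** Let $K=4^R-1$ with $R\ge2$, and let $0<\varepsilon\le2^{-R-1}$. Take Bernoulli arms with $\mu_1=1/2$ and $\Delta_i=\varepsilon2^{\lfloor\log_4i\rfloor}$. This problem is separated, with $H_2\asymp\varepsilon^{-2}$, $H_1=3R\varepsilon^{-2}$, $\mathrm{Ent}\asymp\log R$ and $S(L)\asymp\varepsilon^{-2}R\min\{L,R\}$. Hence (2) gives four regimes.

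| Range of $L$ | Order of $\varepsilon^2N(\delta)$ |
|---|---|
| $L\le\log R$ | $R\log R$ |
| $\log R\le L\le R$ | $RL$ |
| $R\le L\le R^2$ | $R^2$ |
| $L\ge R^2$ | $L$ |

At $\delta=1/K$, the earlier lower bounds give order $R$, even if the $o(1)$ in (1) is ignored. The true order is $R^2$. This is the order guaranteed for Successive Rejects by Theorem 2 of Audibert et al. (2010), so here even the oracle pays the logarithmic factor of that algorithm. Multiplying the oracle's budget by a further constant, however, reduces its error from $1/K$ to $K^{-\log K}$.

## 3 Selection by halving

Our algorithm needs to extract the $k$ best arms when $k$ is a break. Figure 1 does so with a variant of Sequential Halving (Karnin et al., 2013), whose phase lengths are tuned to the known gaps.

> **Input:** a break $k$, a set $A$ of $k'>k$ arms, and $\beta\ge1$.
>
> Let $\gamma=\beta+\log(8k^2)$ and $W=\sum_{k<i\le k'}\Delta_i^{-2}$. For each integer $j\ge0$ with $2^{j+2}k<k'$, let
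> $$W_j=\sum_{2^jk<i\le2^{j+1}k}\Delta_i^{-2},\qquad\beta_j=\gamma+\log(W/W_j).$$
>
> (1) For each such $j$, in decreasing order, pull every surviving arm $\lceil4\beta_j\Delta_{2^{j+1}k}^{-2}\rceil$ times. Keep the $2^{j+2}k$ arms with the largest empirical means in this phase.
>
> (2) Pull every surviving arm $\lceil4\gamma\Delta_{k+1}^{-2}\rceil$ times. Return the $k$ arms with the largest empirical means in this phase.

*Figure 1: The procedure* $\mathrm{Select}(A,k,\beta)$.

**Lemma 1** *If $A=[k']$, then $\mathrm{Select}(A,k,\beta)$ returns $[k]$ with probability at least $1-e^{-\beta}$. For any set $A$ of size $k'$, the number of pulls is at most*

$$C(\beta+\log k)(H_2+W)+C\min\{W\log k',\ H_1(1+\mathrm{Ent})\}.$$

The proof is in Section 6.1. With $k=1$, the lemma gives $N(\delta)\le CH_1(L+\mathrm{Ent})$. To do better, we let the individual selections be much less reliable than $1-\delta$, and we repair their mistakes.

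## 4 Backtracking Rejects algorithm

At a break $k$, a proposed set of $k$ best arms can be checked without pulling any arm outside it, since a wrong set contains an arm with gap at least $\Delta_{k+1}$. The algorithm keeps a stack of nested candidate sets and returns to a larger set whenever a check fails. This way of repairing errors comes from the noisy search procedure of Feige et al. (1994).

Choose breaks $1=k_0<k_1<\dots<k_M$ as follows. Let $k_{b+1}$ be the first break with $\sum_{k_b<i\le k_{b+1}}\Delta_i^{-2}\ge H_3$, and stop at $k_b$ if that break does not exist or exceeds $e^L$. By the definition of $H_3$,

$$H_3\le\sum_{k_b<i\le k_{b+1}}\Delta_i^{-2}\le2H_3\quad(b<M),\qquad\sum_{i>k_M}\Delta_i^{-2}\le2H_3+G(L).\tag{3}$$

For $0\le b\le M$, set

$$\lambda_b=\max_{0\le j\le M}2^{-|j-b|}(1+\log k_j).$$

For $b<0$, set $k_b=1$ and $\lambda_b=\lambda_0$. Then $1+\log k_b\le\lambda_b\le1+L$, and neighbouring values of $\lambda_b$ differ by a factor of at most two. Let $\Lambda=\sum_{b=1}^M\lambda_b$.

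> Let $A_M=\mathrm{Select}([K],k_M,L+1)$, or $A_M=[K]$ if $k_M=K$. Set $b=M$ and $\theta=0$.
>
> While $\theta<2(\Lambda+L+1)$, add $\lambda_b$ to $\theta$ and perform the following step with fresh samples.
>
> (1) If $b<M$, pull each arm of $A_b$ exactly $\lceil72\lambda_b\Delta_{k_b+1}^{-2}\rceil$ times. If some empirical mean is below $\mu_1-\frac34\Delta_{k_b+1}$, delete $A_b$, increase $b$ by one, and end the step.
>
> (2) Set $A_{b-1}=\mathrm{Select}(A_b,k_{b-1},8\lambda_b)$ if $b\ge1$, and $A_{b-1}=A_b$ if $b\le0$. Decrease $b$ by one.
>
> Recommend any arm of $A_b$.

*Figure 2: Backtracking Rejects.*

**Theorem 2** *For any distributions on $[0,1]$ with a unique best arm, Backtracking Rejects errs with probability at most $\delta$, and its number of pulls never exceeds*

$$C\,\big[H_3L+S(L)+H_1(1+\mathrm{Ent})\big].$$

**Proof: First step: The budget.** We have $\log k_M\le L$ and $LG(L)\le S(L)$. By Lemma 1 and (3), the initial selection is therefore within the stated budget.

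In a step at index $b$, the check uses at most $73\lambda_bH_2$ pulls. By Lemma 1 and (3), the selection uses at most $C\lambda_bH_3$. The whole loop thus uses at most $CH_3(\Lambda+L)$ pulls. For $b<M$, (3) gives

$$H_3\log k_b\le\sum_{k_b<i\le k_{b+1}}\Delta_i^{-2}\min\{\log i,L\}.$$

It also gives $MH_3\le H_1$. Hence

$$H_3\Lambda\le3H_3\sum_{b=0}^M(1+\log k_b)\le3\big(2H_1+S(L)+H_3L\big).$$

**Second step: The error.** Call $A_b$ *right* if $A_b=[k_b]$, and *wrong* otherwise. The set $A_M$ is right except with probability $e^{-L-1}$, and we condition on its being right.

A step at index $b$ is *sound* if it deletes a wrong $A_b$, or if $A_b$ is right and the step creates a right $A_{b-1}$. All means in a right set are at least $\mu_1-\Delta_{k_b+1}/2$, whereas a wrong set contains a mean at most $\mu_1-\Delta_{k_b+1}$. By Hoeffding's inequality, the check gives the wrong answer with probability at most $k_be^{-9\lambda_b}\le e^{-8\lambda_b}$. Together with Lemma 1, this shows that a step is unsound with conditional probability at most $2e^{-8\lambda_b}$.

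Define $D(0)=0$ and $D(b)-D(b-1)=\lambda_b$ for all $b\le M$. Consider the potential

$$\Phi=D(b)+3\sum_{j=b}^M\lambda_j\,\mathbb 1\{A_j\text{ is wrong}\}.$$

A sound creation lowers $\Phi$ by $\lambda_b$. A sound deletion changes it by $\lambda_{b+1}-3\lambda_b\le-\lambda_b$. Any step raises it by at most $\max\{\lambda_{b+1},3\lambda_{b-1}-\lambda_b\}\le5\lambda_b$. Since $e^{-\lambda/2}(1+2e^{-2\lambda})\le1$ for $\lambda\ge1$, the process $\exp(\Phi+\theta/2)$ is a supermartingale.

This process starts at $e^\Lambda$, and the loop has a bounded number of steps. By Markov's inequality, the final value of $\Phi$ is nonnegative with probability at most $e^{-L-1}$.

If $\Phi<0$, then $b<0$, and $A_0,\dots,A_b$ are the same singleton. This singleton is right, since otherwise $\Phi\ge b\lambda_0+3(|b|+1)\lambda_0>0$. The total error probability is at most $2e^{-L-1}\le\delta$. ■

## 5 Lower bound

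We now state the main result. It makes no assumption on the arrangement of the gaps.

**Theorem 3 (Lower Bound)** *Let $\nu_1,\dots,\nu_K$ be Bernoulli distributions with parameters in $[p,1-p]$, $p\in(0,1/2)$, and with a unique best arm. For every $\delta\le1/4$,*

$$N(\delta)\ \ge\ c\,F(\delta),\qquad F(\delta):=H_2L+S(L)+H_1(1+\mathrm{Ent}),$$

*where $c>0$ depends only on $p$.*

**Corollary 4** *Under the same assumptions, the following hold.*

*(a) If the problem is separated, then $N(\delta)\asymp F(\delta)$ for every $\delta\le1/4$.*

*(b) For every problem, $N(\delta)\asymp H_1(L+\mathrm{Ent})$ whenever $L\le H_1/H_2$. In particular, for $H_1\le n\le cH_1^2/H_2$, every forecaster errs on some permutation with probability at least $\exp(-Cn/H_1)$.*

*(c) For every problem there is another, with parameters in $[p,1-p]$ and with each gap changed by a factor of at most two, whose optimal budget is at most $CF(\delta)$ for every $\delta\le1/4$.*

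Part (b) replaces $H_2$ by $H_1$ in (1) on every problem, for budgets up to order $H_1^2/H_2$. The example of Section 2 shows that this range cannot be enlarged by more than a constant factor. By part (c), $F$ has the largest possible order among lower bounds that change by a bounded factor when the gaps do.

Two terms of $F$ follow by adapting known arguments, which we do in Section 6.2. The work is in the term $S(L)$, and the idea is as follows.

We disguise the best arm as a member of a group of $m$ identical good arms, with $\log m$ a large multiple of a parameter $u$. Suppose the worse arms have received fewer than $u/\Delta_i^2$ pulls each. Then many members of the group have also been examined only briefly, and any of them could be the best arm at a likelihood cost $e^{-Cu}$.

Used for a single $u$, this argument yields only a bound of the form $\max_vvG(v)$. To obtain the integral of $G$, we use all dyadic values of $u$ together. Just before the forecaster completes the sampling required at one scale, we move the disguise to a better group, at a smaller scale that is not yet complete. The logarithms of the likelihood costs form a geometric sum, while the sampling requirements add up.

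We first fix some conventions. Let $\kappa=1/(2p(1-p))\ge2$. For $a,b\in[p,1-p]$, the Bernoulli divergence satisfies

$$\mathrm{kl}(a,b)=\int_a^b\frac{x-a}{x(1-x)}\,dx\le\kappa(a-b)^2.\tag{4}$$

We may assume that the forecaster begins by relabelling the arms uniformly at random, since this preserves its error guarantee. It is then *symmetric*: on any problem, permuting the arms permutes the law of the game in the same way.

Put $I_{n+1}=J_n$. Let $\mathcal F_t$ be generated by the first $t$ actions and rewards together with $I_{t+1}$. At a stopping time, the likelihood ratio of two problems is the product of the likelihood ratios of the rewards observed so far.

Let $Z_{i,s}=\sum_{r\le s}(\mu_1-X_{i,r})$. We say that arm $i$ is *$(d,u)$-neglected* at time $t$ if

$$d^2\,T_i(t)\le u\qquad\text{and}\qquad d\,|Z_{i,s}|\le2u\ \text{ for all }s\le T_i(t).$$

This property is preserved when $t$ or $d$ decreases.

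The log-likelihood ratio of mean $a$ against mean $b$, for one reward $X$, equals

$$(X-\mu_1)\log\frac{a(1-b)}{b(1-a)}+\mathrm{kl}(\mu_1,b)-\mathrm{kl}(\mu_1,a).$$

Suppose $a,b\in[\mu_1-d,\mu_1]\cap[p,1-p]$. The slope in $X$ is then at most $2\kappa d$ in absolute value, and the difference of divergences is at most $\kappa d^2$ in absolute value. Summing over rewards, we obtain:

$$\text{the rewards of a }(d,u)\text{-neglected arm have likelihood ratio in }[e^{-5\kappa u},e^{5\kappa u}].\tag{5}$$

The next lemma shows that a forecaster cannot neglect a large group of bad arms without neglecting many good ones, although it knows how many good arms there are.

**Lemma 5** *Let $u\ge2$, let $\rho=e^{-5\kappa u}/2$, and let $m$ be a positive multiple of $8$. Run a symmetric forecaster on a Bernoulli problem with parameters in $[p,1-p]$. Suppose that $A$ and $B$ are sets of $m$ arms each, with common means $\mu_1-d$ and $\mu_1-d'$ respectively, where $0\le d<d'$. Outside an event of probability at most $3\sqrt m\,e^{-\rho m/64}$, the following holds for all $t\le n$: if at least $m/4$ arms of $B$ satisfy $d'^2T_i(t)\le u$, then at least $\rho m/16$ arms of $A$ are $(d',u)$-neglected at time $t$.*

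**Proof:** In this proof, neglected means $(d',u)$-neglected. Call $i\in B$ irregular if $d'|Z_{i,s}|>2u$ for some $s\le u/d'^2$. Since $\mathbb EZ_{i,s}=sd'$, Hoeffding's maximal inequality bounds the probability of this by $2e^{-2u}\le1/16$. These events are independent across arms. Thus, except with probability $e^{-m/128}$, fewer than $m/8$ arms of $B$ are irregular.

The number of neglected arms in $A\cup B$ starts at $2m$, never increases, and drops by at most one per round. Let $\tau$ be the first time it equals $m/8$, or $n$ if this never happens. When fewer than $m/8$ arms are irregular, any time $t$ satisfying the hypothesis has $t\le\tau$. It is therefore enough to find $\rho m/16$ neglected arms in $A$ at time $\tau$.

Consider an auxiliary experiment in which each arm of $A\cup B$ is independently made good (mean $\mu_1-d$) or bad (mean $\mu_1-d'$), with probability $1/2$ each. The definition of $\tau$ does not use these types. The likelihood factorizes over arms, so the types are independent given $\mathcal F_\tau$. By (5), each neglected arm is good with conditional probability at least $\rho$. At least $m/8$ arms are neglected at time $\tau$. By Chernoff's bound, the probability that fewer than $\rho m/16$ of them are good is at most $e^{-\rho m/64}$.

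By symmetry, this event has the same probability under all assignments with exactly $m$ good arms, and the original problem is one of these. Together they have probability $\binom{2m}m4^{-m}\ge1/(2\sqrt m)$. In the original problem the event thus has probability at most $2\sqrt m\,e^{-\rho m/64}$. Adding $e^{-m/128}\le e^{-\rho m/64}$ proves the lemma. ■

**Proof of Theorem 3:** Fix a symmetric forecaster with budget $n$ and error at most $\delta$. Section 6.2 shows that

$$n\ge cH_1(1+\mathrm{Ent})\qquad\text{and}\qquad n\ge cH_2L.\tag{6}$$

It remains to prove

$$S(L)\le C(n+H_1+H_2L).\tag{7}$$

For this purpose we may assume $n\ge H_1$, by adding pulls whose rewards are ignored. Since $S(L)\le H_1L$, we may also assume that $L$ exceeds a large constant $L_0$ depending only on $p$.

**First step: Rounding.** For $j\ge1$, let *cell* $j$ consist of the suboptimal arms with $j\le\sqrt n\,\Delta_i<j+1$. Because $n\ge H_1$, the cells cover all suboptimal arms. Let $D_i$ be the smallest gap in the cell of $i$, so that $\Delta_i/2\le D_i\le\Delta_i$.

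Let $\bar{\mathbb P}$ be the law of the game when each arm $i\ge2$ has mean $\mu_1-D_i$ and arm $1$ is unchanged. Each mean moves by at most $n^{-1/2}$, so the $\chi^2$ divergence of each reward is at most $2\kappa/n$. The likelihood ratio of $\bar{\mathbb P}$ to the original law therefore has second moment at most $(1+2\kappa/n)^n\le e^{2\kappa}$. By the Cauchy–Schwarz inequality,

$$\bar{\mathbb P}(J_n\ne1)\le e^{\kappa-L/2}.\tag{8}$$

The *weight* of a set of suboptimal arms is the sum of their $D_i^{-2}$. A cell has weight at most $4H_2$, since its size is at most the largest rank it contains.

**Second step: Scales and blocks.** A *scale* is a power of two $u$ with $\log L\le u\le L/(100\kappa)$. For large $L_0$, scales exist and are all at least $3$. For each scale, let $\rho_u=e^{-5\kappa u}/2$, and let $m_u$ be a multiple of $8$ in $[e^{12\kappa u},2e^{12\kappa u}]$. Then

$$\rho_um_u\ge\sqrt{m_u}\ge L^{12}.\tag{9}$$

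In each cell of index $j>m_u^2$, form as many disjoint *blocks* of exactly $m_u$ arms as possible. Let $d_u$ be the smallest rounded gap of a block. The blocks with gap strictly larger than $d_u$ are the *far blocks* of scale $u$. Let $w_u$ be their total weight, with $w_u=0$ if there are none.

An arm in a cell of index at most $m_u^2$ has rank

$$i\le H_2\Delta_i^2\le(m_u^2+1)^2\le e^{50\kappa u}.$$

In the other cells, the arms left out of blocks have total weight at most $\sum_{j>m_u^2}m_un/j^2\le n/m_u$. The blocks that are not far lie in a single cell. Consequently,

$$w_u\ge G(50\kappa u)-n/m_u-4H_2.\tag{10}$$

The next three steps prove that

$$n\ge\frac14\sum_uu\,w_u.\tag{11}$$

Assume the contrary, and consider in these steps only the scales with $w_u>0$. If $v<u$, a cell containing a block of scale $u$ also contains one of scale $v$. Hence $d_v\le d_u$.

**Third step: Stopping times.** Let $\tau_u$ be the last $t\in\{0,\dots,n\}$ at which the arms of the far blocks of scale $u$ that satisfy $D_i^2T_i(t)\le u$ have weight at least $w_u/2$. This weight is nonincreasing in $t$, and $T_i(t+1)$ is $\mathcal F_t$-measurable, so $\tau_u$ is a stopping time.

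On every run, $\tau_u=n$ for at least one scale. Indeed, the scales are distinct powers of two, so

$$T_i(n)\ge\frac1{2D_i^2}\sum_uu\,\mathbb 1\{D_i^2T_i(n)>u\}.$$

If all $\tau_u$ were smaller than $n$, summing over $i\ge 2$ would give (11).

Let $\mathbb Q_u$ be the law of the game on the rounded problem with the mean of arm $1$ lowered to $\mu_1-d_u$. Define

$$E_u=\{\tau_v<\tau_u\text{ for every scale }v>u\},\qquad q_u=\mathbb Q_u(E_u).$$

At the largest scale, $q_u=1$.

**Fourth step: Hiding arm 1.** Fix $u$, and write $m=m_u$ and $\rho=\rho_u$. Let $A$ consist of arm $1$ and $m-1$ arms of rounded gap $d_u$. Under $\mathbb Q_u$, apply Lemma 5 to $A$ and each far block $B$ of scale $u$.

At time $\tau_u$, consider the far blocks in which at least $m/4$ arms satisfy $D_i^2T_i(\tau_u)\le u$. If they carry a fraction $x$ of $w_u$, then $x+(1-x)/4\ge1/2$, so $x\ge1/3$. If fewer than $\rho m/16$ arms of $A$ are $(d_u,u)$-neglected at time $\tau_u$, then the exceptional event of Lemma 5 occurs for all these blocks. Apply Markov's inequality to the total weight of the blocks whose exceptional event occurs. By (9), this bounds the probability by

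$$9\sqrt m\,e^{-\sqrt m/64}\le e^{-L}.$$

Call an arm of $A$ *hidden* if it is $(d_u,u)$-neglected at time $\tau_u$ and differs from $I_{\tau_u+1}$. Except with probability $e^{-L}$, there are at least $\rho m/16-1\ge\rho m/32$ hidden arms.

The set $A$ meets no far block of any scale $v\ge u$. Thus $E_u$ and $\tau_u$ are unchanged when the arms of $A$ are permuted. These arms have the same distribution under $\mathbb Q_u$, so symmetry gives

$$\mathbb Q_u\big(E_u\cap\{\text{arm 1 is hidden}\}\big)\ge\frac{\rho}{32}\,(q_u-e^{-L}).\tag{12}$$

**Fifth step: Changes of measure.** We split the event in (12) into pieces.

- If $\tau_u=n$, then $J_n\ne1$, because arm $1$ is hidden.
- If $\tau_u<n$, the third step provides a scale $v$ with $\tau_v>\tau_u$. On $E_u$, every such scale is smaller than $u$. For the largest such $v$, the event $E_v$ holds. We form one piece for each value of this $v$.

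All pieces belong to $\mathcal F_{\tau_u}$. The problems defining $\mathbb Q_u$, $\bar{\mathbb P}$ and $\mathbb Q_v$ for $v<u$ differ only in the mean of arm $1$, which lies in $[\mu_1-d_u,\mu_1]$ in each case. On every piece, this arm is $(d_u,u)$-neglected at time $\tau_u$. By (5), the left side of (12) is therefore at most

$$e^{5\kappa u}\Big(\bar{\mathbb P}(J_n\ne1)+\sum_{v<u}q_v\Big).$$

Put $\eta=e^{-L}+e^{\kappa-L/2}$. Using (8), we obtain

$$q_u\le64\,e^{10\kappa u}\Big(\eta+\sum_{v<u}q_v\Big).$$

Since $\kappa u\ge6$, this implies

$$\eta+\sum_{v\le u}q_v\le e^{11\kappa u}\Big(\eta+\sum_{v<u}q_v\Big).$$

The scales sum to at most $L/(50\kappa)$, and $q_u=1$ at the largest one. Iterating gives $1\le\eta\,e^{11L/50}$, which is false for $L\ge L_0$. This proves (11).

**Sixth step: Summing over scales.** We return to the full set of scales. Write $v_u=50\kappa u$, and let $v_*$ be the smallest of these numbers, so that $v_*\le100\kappa\log L$. Since $\sum_uu/m_u\le1$ and $\sum_uu\le L$, inequalities (10) and (11) give

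$$\sum_uv_uG(v_u)\le C(n+H_2L).$$

The intervals $[0,v_*]$ and $[v_u,2v_u]$ cover $[0,L/2]$, and $G$ is nonincreasing. Moreover, for all $v\ge0$,

$$G(0)-G(v)\le H_2\sum_{2\le i\le e^v}\frac1i\le H_2v.\tag{13}$$

It follows that

$$S(L)\le2\int_0^{L/2}G(v)\,dv\le2H_2v_*^2+4\sum_uv_uG(v_u)\le C(n+H_2L).$$

This proves (7), and with (6) the theorem. ■

## 6 Proofs

### 6.1 Proof of Lemma 1

Since $k$ is a break, every arm of $[k]$ has mean at least $\mu_1-\Delta_{k+1}/2$. Phase $j$ starts with at most $2^{j+3}k$ arms. If a given arm of $[k]$ is dismissed in this phase, then at least $2^{j+1}k$ arms of rank larger than $2^{j+1}k$ have an empirical mean at least as large as its own. By Hoeffding's inequality, each such comparison has probability at most $e^{-\beta_j}$. By Markov's inequality, the dismissal has probability at most $4e^{-\beta_j}$.

The last phase involves at most $4k$ arms, and each relevant comparison fails with probability at most $e^{-\gamma}$. The total error probability is thus at most

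$$4k\sum_je^{-\beta_j}+3k^2e^{-\gamma}\le8k^2e^{-\gamma}=e^{-\beta}.$$

Since $W_j\ge2^jk\,\Delta_{2^{j+1}k}^{-2}$, phase $j$ uses at most $40\beta_jW_j$ pulls. The last phase uses at most $20\gamma H_2$. It remains to bound $\sum_jW_j\log(W/W_j)$. This sum is at most $W\log k'$, because the numbers $W_j/W$ are part of a probability vector with at most $k'$ entries.

For the other bound, draw a suboptimal arm $I$ with probability proportional to $\Delta_I^{-2}$. Let $Y=j$ if $2^jk<I\le2^{j+1}k$ with $j\ge0$, and let $Y=-1$ if $I\le k$. The sum is at most $H_1$ times the entropy of $Y$. That entropy is at most $\mathrm{Ent}$ plus the conditional entropy of $Y$ given the level of $I$.

A level is an interval of ranks whose probabilities differ by a factor of at most four. Let $j^*$ be the largest value of $Y$ on it. If the level meets $\{Y=j^*-a\}$ with $a\ge2$, then it contains all $2^{j^*-1}k$ ranks with $Y=j^*-1$. Hence $\{Y=j^*-a\}$ has conditional probability at most $2^{4-a}$. The conditional entropy is therefore bounded by a numerical constant. ■

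### 6.2 Proof of Inequalities (6)

We use the standard inequality, valid for any two laws and any event $E$,

$$\mathbb P(E)\log\frac1{\mathbb Q(E)}\le\mathrm{KL}(\mathbb P,\mathbb Q)+\log2.\tag{14}$$

For Bernoulli bandit problems with means $(a_i)$ and $(b_i)$, the divergence equals $\sum_i\mathbb E_{\mathbb P}[T_i]\,\mathrm{kl}(a_i,b_i)$, where $T_i=T_i(n)$.

**First step: The term $H_1$.** This step gives a version of the bound of Simchowitz et al. (2017). Fix $i\ge2$, and let $s_i=1/(32\kappa\Delta_i^2)$. If the mean of arm $i$ is raised to $\mu_1$, symmetry implies that $J_n=1$ has probability at most $1/2$.

The event $\{T_i\le s_i,\ J_n=1\}$ depends on the rewards of arm $i$ only through the first $\lfloor s_i\rfloor$. By (4) and Pinsker's inequality, its probability on the original problem is at most $1/2+1/8$. Since $\delta\le1/4$,

$$\mathbb P(T_i>s_i)\ge1/8.\tag{15}$$

Summing the resulting bounds on $\mathbb ET_i$ gives $n\ge cH_1$.

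**Second step: The entropy.** We follow the common-reference argument of Aronow et al. (2026). Inequality (15) replaces their use of correctness on other problems.

Let $\alpha_i=1+\Delta_i^2\,\mathbb ET_i$. In each nonempty level $r$, choose an arm $i_r$ minimizing $\alpha_i$. Fix $a\ge1$, and let $\mathcal I$ be the set of chosen arms with $\alpha_i\le a$. If $\mathcal I$ is nonempty, let $j$ be its member with the largest gap. For $i\in\mathcal I$, (15) and Markov's inequality give

$$\mathbb P(T_i\in U_i)\ge1/16,\qquad U_i=\big(s_i,\ 16a\Delta_i^{-2}\big].$$

Modify the problem by giving arm $i$ the mean $\mu_1$ and, if $i\ne j$, giving arm $j$ the mean $\mu_i$. The divergence from the original law to the modified one is at most $2\kappa a$. By (14), the event $\{T_i\in U_i\}$ has modified probability at least $e^{-Ca}$.

Whatever $i\in\mathcal I$, the modified problem has the original multiset of means with $\mu_j$ replaced by $\mu_1$, and arm $i$ has mean $\mu_1$. By symmetry, the modified law of $T_i$ does not depend on $i$. The chosen arms lie in distinct levels, so any number belongs to at most $Ca$ of the intervals $U_i$. Hence $|\mathcal I|\le e^{C_1a}$ for some $C_1$ depending only on $p$.

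With $C_2=2C_1+1$, it follows that

$$\sum_re^{-C_2\alpha_{i_r}}\le\sum_{a=1}^\infty e^{C_1(a+1)-C_2a}\le1.$$

Gibbs' inequality now gives $\mathrm{Ent}\le C_2\sum_r\pi_r\alpha_{i_r}\le C_2(1+2n/H_1)$. With the first step, this proves the first inequality of (6).

**Third step: The term $H_2L$.** As in Audibert et al. (2010), we replace the best distribution by a copy of another and then shift distributions along a chain of arms. Choosing the chain at random removes the $o(1)$ term from (1).

Let $\ell\ge2$ satisfy $H_2=\ell\Delta_\ell^{-2}$, and let $\mathbb Q$ be the law of the game when arm $1$ has distribution $\nu_\ell$. List the arms $1,\ell,\ell-1,\dots,2$ in positions $1,\dots,\ell$. Write $\mu_1-y_k\Delta_\ell$ for the mean in position $k$ under $\mathbb Q$. Then $1=y_1=y_2\ge\dots\ge y_\ell>0$, and the choice of $\ell$ gives

$$1-y_k\le1-y_k^2\le(k-2)/\ell\qquad(k\ge2).$$

Draw a position $V$ uniformly and mark it. Mark each $k<V$ independently with probability $1/k$. Give each marked position other than $V$ the distribution of the next marked position, and give position $V$ the distribution $\nu_1$. Position $1$ is always marked, so the result is a permutation of the original problem.

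Position $k$ is marked with probability $1/\ell+(\ell-k)/(\ell k)=1/k$. For $k\ge2$, given this event, the preceding mark is uniform on $\{1,\dots,k-1\}$. The expected squared change of the mean in any position is therefore at most

$$\Delta_\ell^2\left(\frac1\ell+\sum_{k=2}^\ell\frac{(1-y_k)^2}{k(k-1)}\right)\le\frac{2\Delta_\ell^2}{\ell}=\frac2{H_2}.$$

Compare two joint laws of the marks and the game. In the first, the game follows $\mathbb Q$ independently of the marks. In the second, it is played on the permuted problem. By (4), the divergence from the first to the second is at most $2\kappa n/H_2$. The event that $J_n$ is not the arm in position $V$ has probability at least $1/2$ under the first law and at most $\delta$ under the second. By (14),

$$\delta\ge\frac14\exp\left(-\frac{2n}{p(1-p)H_2}\right).$$

Thus $H_2L\le4\kappa n+H_2\log4\le Cn$, by the first step. ■

### 6.3 Proof of Corollary 4

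Part (a) follows from (2), since $H_3=H_2$ on separated problems.

For (b), we have $G(0)\ge H_1-H_2/2$. By (13), when $L\le H_1/H_2$,

$$S(L)\ge H_1L-\tfrac12H_2L-\tfrac12H_2L^2\ge\tfrac12H_1L-\tfrac12H_2L.$$

Also $H_3L+S(L)\le2H_1L$. Both sides of (2) are therefore of order $H_1(L+\mathrm{Ent})$. The statement on the error probability follows by taking $L=Cn/H_1$ with $C$ large enough that $L\ge\log4$ and $N(e^{-L})>n$.

For (c), keep $\mu_1$ and replace every gap in level $r$ by $2^{-r-1}$. The new problem is separated, and its parameters remain in $[p,1-p]$. Each $\Delta_i^{-2}$ is multiplied by a factor in $[1,4]$, so $H_1$, $H_2$ and $S(L)$ grow by a factor of at most four. The new share $\pi'_r$ of the arms of level $r$ is at most $4\pi_r$. By Gibbs' inequality, the new entropy is at most $\sum_r\pi'_r\log(1/\pi_r)\le4\,\mathrm{Ent}$. Theorem 2 completes the proof. ■

## 7 Conclusion

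We have strengthened the permutation lower bound of Audibert et al. (2010) to one that holds at every confidence level and includes the cost $S(L)$ of counting the good arms. Up to constants, the new bound is the optimal budget on every problem when $\log(1/\delta)\le H_1/H_2$, and on separated problems for all $\delta\le1/4$. It also shows that $H_1$ and $H_2$ can both be the correct measure of hardness for the same problem, at different budgets.

Three questions are not settled here. (i) For problems that are not separated and for $\log(1/\delta)>H_1/H_2$, the two sides of (2) may differ in the coefficient of $\log(1/\delta)$. By Corollary 4(c), a lower bound of larger order would have to depend on the fine spacing of the means. Is there a formula covering all problems and all $\delta$? (ii) What is the sharp constant in Corollary 4(b)? (iii) How should $S(L)$ be modified when the variances are not bounded away from zero?
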